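# A SHORT PROOF THAT SELF-CORRECTION OF SURVIVAL MODELS CONTRACTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-correction recalibrates a survival model by composing its estimated conditional cumulative distribution function (CDF) with the conditional D-calibration map. Anonymous (2027) proved that, up to a horizon $\tau$, each population-level correction multiplies the $L^2(G)$ error by at most $G(\tau)$, where $G$ is the censoring distribution. Their proof passes through a weighted Hardy-type inequality. We obtain the same bound from the Cauchy–Schwarz inequality and the fact that a variance is at most a second moment. The argument uses no inverse CDF, differentiation, or integration by parts, so the continuity assumptions can be dropped. Uniform convergence of the iterates follows as a corollary.

## 1 INTRODUCTION

A survival model is calibrated when its predicted probabilities match the frequencies with which events occur. D-calibration tests this on right-censored data by asking whether the estimated CDF, evaluated at the event time, is uniformly distributed (Haider et al., 2020). Imposing the requirement at each covariate value gives conditional D-calibration.

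Anonymous (2027), called the *source paper* below, turns this criterion into a map that corrects a fitted model. Its main theorem (Proposition 2 there) states that repeated corrections converge geometrically to the true conditional CDF, at a rate given by the censoring distribution. The proof has three parts. It computes the corrected CDF by a change of variables and integration by parts. It bounds the error using a differential identity for a running average and a second integration by parts. Finally, it expands the increments of the corrected CDF to show that the step can be repeated.

This note shortens all three parts. Its contributions are the following:

1. We write the corrected survival function as a single expectation over the censoring time. The error formula, the uncensored case, and the preservation of strict monotonicity can all be read off from it.
2. We prove the contraction, with the same norm and constant, by one chain of three elementary inequalities. No Hardy-type inequality is proved or cited along the way.
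3. We allow atoms in all the distributions, place no condition on the censoring distribution in the error bound, and strengthen almost-everywhere convergence to uniform convergence.

Appendix A contains the complete proofs, which use no result of the source paper.

## 2 RELATED WORK

**Post-processing** Without censoring, composing a forecast with the distribution function of its probability integral transform is a standard recalibration step (Kuleshov et al., 2018). Qi et al. (2024) post-process survival models with conditional calibration as the goal. The contraction theorem is due to the source paper, which contains the only earlier proof we know. The relative error $r$ used below comes from that proof, and our formula (6) is a rearrangement of its error formula.

**Self-consistency** The correction is a population version of the iteration of Efron (1967), and our formula (5) is his update averaged over the data. Strawderman & Baer (2024) study the fixed point of the empirical iteration through Volterra equations. Bačák (2026) proves, by induction over the observed times, that the empirical iterates converge to the Kaplan–Meier estimator before the last observation. These are results for a fixed finite sample and do not give the population $L^2(G)$ bound.

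**Hardy-type inequalities** The identity minus the Hardy averaging operator has norm one on $L^2$ (Brown et al., 1965). Agler & McCarthy (2022, Section 4) give a short proof of this bound and deduce Hardy's inequality with its sharp constant. Klaassen & Wellner (2021) describe the role of these operators in survival analysis. The central estimate in the source paper is a weighted form of this bound. We replace it with two textbook devices: the pairwise-difference formula for a variance (see Hoeffding, 1948) and the layer-cake representation (Lieb & Loss, 2001). The latter is used as in the usual proof that $\min(a,b)$ is a positive semidefinite kernel.

## 3 BACKGROUND

### 3.1 RIGHT-CENSORED DATA

The theorem concerns one covariate value $\boldsymbol z$ at a time. We fix $\boldsymbol z$, take all probabilities conditionally on $\boldsymbol Z=\boldsymbol z$, and omit it from the notation.

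The event time $T\in[0,\infty)$ and the censoring time $C\in[0,\infty]$ are independent, with distribution functions $F$ and $G$. One observes $Y=T\wedge C=\min(T,C)$ and $\delta=\mathbb I(T\le C)$. An estimate of $F$ is a nondecreasing function $\hat F:[0,\infty)\to[0,1]$. We write $S=1-F$ and $\hat S=1-\hat F$.

### 3.2 THE SELF-CORRECTION MAP

For $x\in[0,1]$, the calibration map of $\hat F$ is

$$
H(x)=\mathbb E[q(x)],\qquad q(x)=\mathbb I\big(\hat F(Y)\le x\big)\left\{\delta+(1-\delta)\frac{x-\hat F(Y)}{1-\hat F(Y)}\right\},
$$

with $0/0$ read as $1$. The iterates are $\hat F^{(0)}=\hat F$ and $\hat F^{(k+1)}=H^{(k)}\circ\hat F^{(k)}$, where $H^{(k)}$ is the calibration map of $\hat F^{(k)}$. Since $q$ is nondecreasing with values in $[0,1]$, so is every iterate.

## 4 CONTRACTION OF SELF-CORRECTION

### 4.1 POPULATION-LEVEL RESULTS

Fix a horizon $\tau>0$ and put

$$
I=[0,\tau),\qquad \gamma=\mathbb P(C<\tau),\qquad \|f\|^2=\int_I f^2\,dG .
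$$

The two propositions are numbered as in the source paper.

**Proposition 1** (Uncensored case). *If $C=\infty$ and $\hat F$ is strictly increasing, then $\hat F^{(1)}=F$ on $[0,\infty)$.*

**Proposition 2** (Censored case). *If $F$ and $\hat F$ are strictly increasing on $I$, then for every $k\ge1$,*

$$
\big\|\hat F^{(k)}-F\big\|\le\gamma^k\,\big\|\hat F-F\big\|. \tag{1}
$$

The source paper assumes the same independence and strict monotonicity (its Assumptions A.1–A.3), together with further conditions. One of them is continuity of $G$, under which $\gamma=G(\tau)$ and $\|\cdot\|$ is the norm of $L^2([0,\tau],G)$. Thus (1) contains its theorem in full.

The source paper also assumes $\mathbb P(Y>\tau)>0$, which forces $\gamma<1$, and concludes that the iterates converge almost everywhere on $[0,\tau]$. The next bound gives more.

**Corollary 1** (Uniform convergence). *Under the hypotheses of Proposition 2,*

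$$
\sup_I\big|\hat F^{(k)}-F\big|\le(k+1)\,\gamma^k\,\sup_I\big|\hat F-F\big|. \tag{2}
$$

### 4.2 COMPARISON WITH THE ORIGINAL PROOF

Let $r=(\hat F-F)/\hat S$, and let $\bar r(t)=G(t)^{-1}\int_0^t r\,dG$ be its running average. The source paper writes the error after one correction as $G(t)\hat S(t)\{r(t)-\bar r(t)\}$ and replaces the first factor by $G(\tau)$. It then has to prove

$$
\int_0^\tau\hat S^2\,(r-\bar r)^2\,dG\le\int_0^\tau\hat S^2\,r^2\,dG. \tag{3}
$$

For general $r$, even the constant-weight case of (3) implies the sharp $L^2$ Hardy inequality. The difficulty comes from the singular factor $1/G(t)$ in $\bar r$.

The theorem needs less than (3), because the factor $G(t)$, if kept, cancels this singularity. The error is then $\hat S(t)$ times a plain integral of the differences $r(t)-r(s)$. Cauchy–Schwarz leads to a double integral of squared differences. On each level set $\{\hat S^2>u\}$, that integral is an unnormalized variance, and bounding it by the second moment finishes the estimate.

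## 5 CONCLUSION

The contraction of self-correction follows from one expectation formula, Cauchy–Schwarz, and the variance identity, without any continuity assumption.

The argument has two limits. It bypasses (3) and does not recover that inequality, which carries more information at early times. It also concerns only the population map, so the source paper's separate analysis of kernel estimation and dimension reduction is not addressed.

## APPENDIX

## A PROOFS

**Assumptions**

1. $T$ and $C$ are independent.
2. $\hat F$ is strictly increasing on $I$.
3. $F$ is strictly increasing on $I$. This is used only in Section A.2.

### A.1 ONE CORRECTION

**The corrected survival function.** Fix $t\in I$. By Assumption 2, $\hat F(y)>\hat F(t)$ for every $y>t$. Hence $\hat S(t)>0$, and $\hat F(Y)\le\hat F(t)$ holds exactly when $Y\le t$. It follows that

$$
1-q\big(\hat F(t)\big)=\mathbb I(T>t\wedge C)\,\frac{\hat S(t)}{\hat S(t\wedge C)}. \tag{4}
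$$

Indeed, both sides equal $1$ if $Y>t$. If $Y\le t$, both equal $0$ when $\delta=1$, and both equal $\hat S(t)/\hat S(C)$ when $\delta=0$. Taking expectations, first over $T$ using independence, gives

$$
1-\hat F^{(1)}(t)=\mathbb E\left[S(t\wedge C)\,\frac{\hat S(t)}{\hat S(t\wedge C)}\right]. \tag{5}
$$

For $C=\infty$ the right side is $S(t)$. As $\tau$ is arbitrary, this proves Proposition 1.

Put $r=(\hat F-F)/\hat S=S/\hat S-1$ on $I$. Subtracting (5) from $S(t)$ yields

$$
\hat F^{(1)}(t)-F(t)=\hat S(t)\,\mathbb E\big[r(t)-r(t\wedge C)\big]=\hat S(t)\int_{[0,t)}\{r(t)-r(s)\}\,dG(s). \tag{6}
$$

**The error bound.** From now on $s$ and $t$ range over $I$, which has $G$-mass $\gamma$. For bounded measurable $f$, the function $\{f(t)-f(s)\}^2$ is symmetric and vanishes on the diagonal. Its integral over $s<t$ is therefore half its integral over $I^2$, and expanding the square gives

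$$
\iint_{s<t}\{f(t)-f(s)\}^2\,dG(s)\,dG(t)=\gamma\|f\|^2-\Big(\int_I f\,dG\Big)^2\le\gamma\|f\|^2. \tag{7}
$$

For $0<u<1$, let $r_u(t)=r(t)\,\mathbb I\big(u<\hat S(t)^2\big)$, so that $|r_u|\le u^{-1/2}$. Then

$$
\begin{aligned}
\big\|\hat F^{(1)}-F\big\|^2
&\le\gamma\iint_{s<t}\hat S(t)^2\,\{r(t)-r(s)\}^2\,dG(s)\,dG(t)\\
&\le\gamma\int_0^1\!\iint_{s<t}\{r_u(t)-r_u(s)\}^2\,dG(s)\,dG(t)\,du\\
&\le\gamma^2\int_0^1\|r_u\|^2\,du
\;=\;\gamma^2\big\|\hat F-F\big\|^2.
\end{aligned} \tag{8}
$$

The first inequality is Cauchy–Schwarz applied to (6). For the second, $s<t$ implies $\hat S(s)\ge\hat S(t)$, so $r_u(t)-r_u(s)=r(t)-r(s)$ for all $u$ in the interval $(0,\hat S(t)^2)$. The third is (7). The final equality holds because $\int_0^1r_u^2\,du=\hat S^2r^2=(\hat F-F)^2$. All integrands are nonnegative, so the order of integration is immaterial.

### A.2 REPEATED CORRECTIONS

By Lemma 1 below, every iterate satisfies Assumption 2. Applying (8) to $\hat F^{(0)},\dots,\hat F^{(k-1)}$ in turn proves Proposition 2. ∎

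**Lemma 1.** *If $F$ and $\hat F$ are strictly increasing on $I$, then so is $\hat F^{(1)}$.*

*Proof.* Both $S$ and $\hat S$ are positive and strictly decreasing on $I$. For each value of $C$, the quantity inside the expectation in (5) equals $S(t)$ for $t\le C$ and a fixed positive multiple of $\hat S(t)$ for $t\ge C$. It is thus strictly decreasing in $t\in I$, and so is its expectation. ∎

*Proof of Corollary 1.* Write $e_k=\hat F^{(k)}-F$, $\hat S^{(k)}=1-\hat F^{(k)}$, and $M_k=\sup_I|e_k|$. Formula (6) for the $k$th iterate reads

$$
e_{k+1}(t)=\mathbb P(C<t)\,e_k(t)-\int_{[0,t)}\frac{\hat S^{(k)}(t)}{\hat S^{(k)}(s)}\,e_k(s)\,dG(s).
$$

The ratio lies in $[0,1]$. Using Cauchy–Schwarz, then (1) and $\|e_0\|\le\gamma^{1/2}M_0$, we obtain

$$
M_{k+1}\le\gamma M_k+\gamma^{1/2}\|e_k\|\le\gamma M_k+\gamma^{k+1}M_0 .
$$

Induction on $k$ gives (2). ∎
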